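# A short proof of forward-reflected-backward convergence in 2-uniformly convex spaces with weakly sequentially continuous duality mapping

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $E$ be a real smooth and 2-uniformly convex Banach space with weakly sequentially continuous normalized duality mapping. We give a short proof of the theorem of Bello, Okeke, Isyaku and Omojola: in their range of step sizes, the forward-reflected-backward method converges weakly to a zero of the sum of a maximally monotone operator and a monotone Lipschitz operator, provided that a zero exists. We attach to each iterate an affine minorant of the squared norm. One completed square shows both that these functions are minorants and that they increase on the solution set. The proof needs neither the maximal monotonicity of the sum nor the uniform smoothness assumed in the original theorem.

**Keywords:** maximally monotone operators; forward-reflected-backward splitting; affine minorants; 2-uniformly convex spaces

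**Mathematics Subject Classifications:** 47H05; 47J25; 65K15

## 1. Introduction

Consider a real Banach space $E$ with dual $E^*$, a maximally monotone operator $A:E\to2^{E^*}$, and a monotone $L$-Lipschitz map $B:E\to E^*$, where $L>0$. We study the problem

$$\text{find } x\in Z:=(A+B)^{-1}(0). \tag{1}$$

Composite convex minimization, monotone variational inequalities and convex–concave saddle-point problems lead to inclusions of this form.

In Hilbert spaces, the forward–backward method of Lions and Mercier [1] and Passty [2] may fail to converge when $B$ is not cocoercive. Tseng [3] overcame this with a second evaluation of $B$ in each step. Malitsky and Tam [4] reused the previous evaluation instead, in the *forward-reflected-backward* method

$$x_{n+1}=(I+\lambda_nA)^{-1}\big(x_n-\lambda_nBx_n-\lambda_{n-1}(Bx_n-Bx_{n-1})\big). \tag{2}$$

They proved weak convergence when $Z\ne\emptyset$ and $\lambda_n\in[\epsilon,\frac{1-2\epsilon}{2L}]$. Shehu [5] showed that the threshold $\frac1{2L}$ is sharp. Morin, Banert and Giselsson [6] gave another proof of convergence, based on a corrected iterate.

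Bello, Okeke, Isyaku and Omojola [7] carried the method to 2-uniformly convex, uniformly smooth Banach spaces in the form

$$x_{n+1}=J^A_{\lambda_n}J^{-1}\big(Jx_n-\lambda_nBx_n-\lambda_{n-1}(Bx_n-Bx_{n-1})\big),\qquad n\ge0. \tag{3}$$

Here $J$ is the normalized duality mapping and $J^A_\lambda$ is the resolvent of $A$. Suppose that $Z\neq\emptyset$ and $\lambda_n\in[\epsilon,\frac{1-2\epsilon}{2\mu L}]$, with $\mu$ the convexity constant in (4) below. Their Theorem 3.1 states that $\{x_n\}$ is bounded. Their main result, Theorem 3.2, states that $\{x_n\}$ converges weakly to a point of $Z$ if $J$ is weakly sequentially continuous. For related results in Banach spaces, see [8–10].

We reprove both theorems, with the same step sizes and with smoothness in place of uniform smoothness. The proofs in [4,6,7] follow a corrected distance from the iterate to a solution. We follow an affine function $h_n\le\|\cdot\|^2$ instead, which shortens the argument in three places.

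- The difference $h_n-h_{n-1}$ is affine with known slope, so it suffices to estimate it at one point. The inequality that makes $h_{n-1}$ a minorant already supplies this estimate.
- The resulting inequality gives enough information to identify weak cluster points from the definition of maximality of $A$. No sum theorem is needed.
- The difference $h_n(p)-h_n(q)$ is exactly the quantity that separates two cluster points. We never need to prove that a distance to a solution converges.

Several ingredients are borrowed. The gap $\|z\|^2-h_n(z)$ is a variant of the Lyapunov functions of [4,6]. The corrected iterate and the inclusion (6) appear, in Hilbert spaces, in [6,11]. The reading of (2) as an approximate proximal point method is developed in [12,13], and working with a sequence of auxiliary functions is in the spirit of Nesterov's estimate sequences [14]. Our passage to the weak limit is an elementary case of arguments in [15–17], completed by Minty's device [18], and the last step is a form of Opial's argument [19]. The contribution is the shorter proof, which Remark 3.5 compares with the earlier ones.

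## 2. Preliminaries

We write $\langle x,x^*\rangle$ for the duality pairing and $\rightharpoonup$ for weak convergence. The space $E$ is *smooth* if for each $x$ there is exactly one $Jx\in E^*$ with $\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2$. The map $J$ is *weakly sequentially continuous* if $x_n\rightharpoonup x$ implies $Jx_n\rightharpoonup Jx$. The space is *2-uniformly convex* if there is $c>0$ such that

$$\|x+y\|\le2-2c\|x-y\|^2\qquad\text{whenever }\|x\|,\|y\|\le1.$$

An operator $A$ with graph $G(A)$ is *monotone* if $\langle y-y',a-a'\rangle\ge0$ for all $(y,a),(y',a')\in G(A)$. It is *maximally monotone* if, in addition, $G(A)$ contains every pair $(p,p^*)$ such that $\langle y-p,a-p^*\rangle\ge0$ for all $(y,a)\in G(A)$.

We use two classical facts about a smooth, uniformly convex Banach space $E$ (see [20,21]).

- $E$ is reflexive, so bounded sequences in $E$ and in $E^*$ have weakly convergent subsequences.
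- $J$ is bijective. If $A$ is maximally monotone and $\lambda>0$, then $J^A_\lambda=(J+\lambda A)^{-1}J$ is single-valued and defined on all of $E$.

The second fact serves only to make (3) well defined.

The constant $\mu$ in the step-size range comes from the following well-known inequality (see [22]). We include a proof so that nothing from [7] is assumed.

**Lemma 2.1.** *If $E$ is smooth and 2-uniformly convex, there is $\mu\ge1$ such that*

$$\phi(z,x):=\|z\|^2-\|x\|^2-2\langle z-x,Jx\rangle\ge\frac1\mu\|z-x\|^2\qquad\forall\,z,x\in E. \tag{4}$$

**Proof.** Put $r=\|z\|$ and $s=\|x\|$. If $rs=0$, then $\phi(z,x)=\|z-x\|^2$. Otherwise let $\hat z=z/r$, $\hat x=x/s$ and $t=\|\hat z-\hat x\|$. Since $1+\langle\hat z,J\hat x\rangle\le\|\hat z+\hat x\|\le2-2ct^2$,

$$\phi(z,x)=(r-s)^2+2rs\big(1-\langle\hat z,J\hat x\rangle\big)\ge(r-s)^2+4c\,rs\,t^2.$$

Also $\|z-x\|\le|r-s|+\min\{r,s\}\,t\le|r-s|+\sqrt{rs}\,t$. The Cauchy–Schwarz inequality gives (4) with $\mu=1+\frac1{4c}$. ∎

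From now on, $\mu\ge1$ is *any* constant satisfying (4), for instance the smallest one. This is its meaning in [7, Lemma 2.4]. Section 5 shows that it cannot be chosen freely.

## 3. Main results

**Theorem 3.1.** *Let $E$ be a real smooth and 2-uniformly convex Banach space, and let $\mu$ satisfy (4). Let $A:E\to2^{E^*}$ be maximally monotone, let $B:E\to E^*$ be monotone and $L$-Lipschitz, and assume $Z\ne\emptyset$. Suppose that, for some $\epsilon>0$,*

$$\epsilon\le\lambda_n\le\frac{1-2\epsilon}{2\mu L}\qquad\forall\,n\ge-1.$$

*Then, for any $x_{-1},x_0\in E$, the sequence defined by (3) is bounded.*

**Proof.** For $n\ge0$ put

$$e_n=\lambda_{n-1}(Bx_n-Bx_{n-1}),\qquad u_n=Jx_n-e_n.$$

With $\sigma=1-2\epsilon<1$, the bound on the step sizes gives

$$2\mu\|e_n\|\le\sigma\|x_n-x_{n-1}\|\qquad(n\ge1). \tag{5}$$

The iteration (3) says that $u_{n-1}-\lambda_{n-1}Bx_{n-1}\in Jx_n+\lambda_{n-1}Ax_n$, that is,

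$$w_n:=\frac{u_{n-1}-u_n}{\lambda_{n-1}}\in(A+B)x_n\qquad(n\ge1). \tag{6}$$

Define the affine functions

$$h_n(z)=\|x_n\|^2+2\langle z-x_n,u_n\rangle-2\mu\|e_n\|^2.$$

By (4), for all $z\in E$ and $n\ge0$,

$$\|z\|^2-h_n(z)\ge\frac1\mu\|z-x_n\|^2-2\|z-x_n\|\|e_n\|+2\mu\|e_n\|^2\ge\frac1{2\mu}\|z-x_n\|^2, \tag{7}$$

because the last two expressions differ by $\frac1{2\mu}\big(\|z-x_n\|-2\mu\|e_n\|\big)^2$.

The affine function $h_n-h_{n-1}$ has slope $-2\lambda_{n-1}w_n$. Its value at $x_n$ is $\|x_n\|^2-h_{n-1}(x_n)-2\mu\|e_n\|^2$, which we bound below by (7), with index $n-1$, and (5). Hence, for all $z\in E$ and $n\ge1$,

$$h_n(z)-h_{n-1}(z)\ge\frac{1-\sigma^2}{2\mu}\|x_n-x_{n-1}\|^2+2\lambda_{n-1}\langle x_n-z,w_n\rangle. \tag{8}$$

Let $z\in Z$. By (6) and the monotonicity of $A+B$, both terms on the right of (8) are nonnegative. So $h_n(z)$ is nondecreasing, and (7) gives $\|z-x_n\|^2\le2\mu\big(\|z\|^2-h_0(z)\big)$. ∎

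**Theorem 3.2.** *Under the assumptions of Theorem 3.1, suppose also that $J$ is weakly sequentially continuous. Then $\{x_n\}$ converges weakly to a point of $Z$.*

**Proof.** For each $z\in Z$, the sequence $h_n(z)$ is nondecreasing and at most $\|z\|^2$, so it converges. Both terms on the right of (8) therefore tend to zero. By (5) and $\inf\lambda_n>0$,

$$\|x_n-x_{n-1}\|\to0,\qquad\|e_n\|\to0,\qquad\langle x_n-z,w_n\rangle\to0. \tag{9}$$

*Every weak sequential cluster point $p$ lies in $Z$.* The sequence $\{Bx_n\}$ is bounded, so we may take a subsequence along which $x_n\rightharpoonup p$ and $Bx_n\rightharpoonup b$ for some $b\in E^*$. Along it, (9) and the weak sequential continuity of $J$ give $u_n\rightharpoonup Jp$ and $u_{n-1}\rightharpoonup Jp$. Thus $w_n\rightharpoonup0$, and then $\langle x_n,w_n\rangle\to0$ by (9).

Let $(y,a)\in G(A)$ and $v\in E$. Since $w_n-Bx_n\in Ax_n$, the monotonicity of $A$ and of $B$ gives

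$$0\le\langle y-x_n,a-w_n+Bx_n\rangle+\langle v-x_n,Bv-Bx_n\rangle.$$

The two terms $\pm\langle x_n,Bx_n\rangle$ cancel, so we may pass to the limit:

$$0\le\langle y-p,a+b\rangle+\langle v-p,Bv-b\rangle. \tag{10}$$

Taking $v=p$, we obtain $-b\in Ap$ from the maximality of $A$. Now take $(y,a)=(p,-b)$ and $v=p+td$, with $d\in E$ and $t>0$. Dividing by $t$ and letting $t\downarrow0$ gives $\langle d,Bp-b\rangle\ge0$ for every $d$. Hence $b=Bp$, and $p\in Z$.

*There is only one such point.* If $p$ and $q$ are weak sequential cluster points, both lie in $Z$, so

$$h_n(p)-h_n(q)=2\langle p-q,u_n\rangle$$

converges. We have $u_n\rightharpoonup Jp$ along one subsequence and $u_n\rightharpoonup Jq$ along another. Therefore $0=2\langle p-q,Jp-Jq\rangle=\phi(p,q)+\phi(q,p)$, and $p=q$ by (4).

A bounded sequence in a reflexive space with only one weak sequential cluster point converges weakly to it. ∎

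Uniformly smooth spaces are smooth, so these theorems contain Theorems 3.1 and 3.2 of [7].

**Corollary 3.3.** *Let $E$, $\mu$, $A$ and $B$ be as in Theorem 3.2, with $Z\ne\emptyset$, and let $0<\lambda<\frac1{2\mu L}$. Then the sequence*

$$x_{n+1}=J^A_\lambda J^{-1}(Jx_n-2\lambda Bx_n+\lambda Bx_{n-1})$$

*converges weakly to a point of $Z$.*

**Proof.** Take $\epsilon=\min\{\lambda,\frac12-\mu L\lambda\}$ in Theorem 3.2. ∎

**Corollary 3.4** (Malitsky and Tam [4])**.** *In a real Hilbert space, let $A$ be maximally monotone, let $B$ be monotone and $L$-Lipschitz, and assume $Z\ne\emptyset$. If $\lambda_n\in[\epsilon,\frac{1-2\epsilon}{2L}]$ for some $\epsilon>0$ and all $n$, then (2) converges weakly to a point of $Z$.*

**Proof.** Here $J=I$, and (4) holds with $\mu=1$. ∎

**Remark 3.5.** The gap in (7) equals

$$\phi(z,x_n)+2\langle z-x_n,e_n\rangle+2\mu\|e_n\|^2.$$

The Lyapunov function of [4,7] has $\frac12\phi(x_n,x_{n-1})$ as its last term instead. With our choice, (7) holds for every $z\in E$ and for all step sizes, and it does the work of two separate estimates in those papers. The table compares the arguments.

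| Step | In [4] (Hilbert) and [7] (Banach) | In [6] (Hilbert) | Here |
|---|---|---|---|
| Lower bound for the Lyapunov function | Young's inequality | Sum of Hilbert squares | (7) |
| One-step inequality | Three-point identity, splitting of two cross terms, and Young's inequality again | Four-point identity, expansion of a square, and Young's inequality | (7) at the next iterate |
| Cluster points are zeros | Maximality of $A+B$; in [7], also uniform continuity of $J$ on bounded sets | Maximality of the sum | Proved directly from (10) |
| Uniqueness | Show that $\lim\phi(z,x_n)$ exists, then use Opial's argument | Show that the distance to $z$ converges, then use Opial's lemma | Subtract two values of $h_n$ |

The same proof covers the linesearch variant of [7], which requires no knowledge of $L$.

**Corollary 3.6.** *Let $E$, $\mu$, $A$ and $B$ be as in Theorem 3.2, with $Z\ne\emptyset$. Fix $\lambda_{-1},\gamma>0$, $l\in(0,1)$ and $\theta\in(0,\frac1{2\mu})$. For $n\ge0$, let $\lambda_n$ be the largest number in $\{\gamma,\gamma l,\gamma l^2,\dots\}$ for which the point $x_{n+1}$ given by (3) satisfies*

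$$\lambda_n\|Bx_{n+1}-Bx_n\|\le\theta\|x_{n+1}-x_n\|.$$

*Then $\{x_n\}$ is well defined and converges weakly to a point of $Z$.*

**Proof.** Every trial value at most $\theta/L$ is accepted. So the search terminates, and $\lambda_n\ge\min\{\gamma,l\theta/L\}$ for $n\ge0$. Moreover, (5) holds with $\sigma=2\mu\theta<1$. The proofs above use the step-size range only through (5) and $\inf\lambda_n>0$. ∎

## 4. Application

Let $f:E\to\mathbb R\cup\{+\infty\}$ be proper, convex and lower semicontinuous. Let $g:E\to\mathbb R$ be convex and Gâteaux differentiable, with $L$-Lipschitz gradient. The subdifferential $\partial f$ is maximally monotone [23], the map $\nabla g$ is monotone, and the zeros of $\partial f+\nabla g$ are the minimizers of $f+g$. Theorem 3.2 therefore gives the following result.

**Theorem 4.1.** *Let $E$, $\mu$ and $\{\lambda_n\}$ be as in Theorem 3.2, and suppose that $f+g$ has a minimizer. Then (3), with $A=\partial f$ and $B=\nabla g$, converges weakly to a minimizer of $f+g$.*

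## 5. Numerical example

The theorems of [7] are worded with "some" $\mu\ge1$, while their proofs use (4). The following exact computation shows that $\mu$ must be tied to the space.

**Example 5.1.** Equip $\mathbb R^2$ with the norm given by $\|x\|^2=\frac12(\|x\|_2^2+\|x\|_4^2)$. This space is uniformly smooth, and $J$ is continuous. It is 2-uniformly convex because $\|\cdot\|^2-\frac12\|\cdot\|_2^2$ is convex.

Let $A$ be the normal cone operator of the line $\{1\}\times\mathbb R$, and let $B(s,t)=(0,t)$. Then $B$ is monotone and 1-Lipschitz, and $Z=\{(1,0)\}$. For $x_n=(1,t_n)$ and a constant step size $\lambda$, the iteration (3) becomes

$$k(t_{n+1})=k(t_n)-2\lambda t_n+\lambda t_{n-1},\qquad k(t)=\frac t2+\frac{t^3}{2\sqrt{1+t^4}},$$

where $k(t)$ is the second coordinate of $J(1,t)$. Since $k$ is odd, $t_n=(-1)^n/2$ solves this recursion when $2k(\frac12)=\frac32\lambda$, that is, when

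$$\lambda=\frac13\Big(1+\frac1{\sqrt{17}}\Big)\approx0.414.$$

This value lies in $[\epsilon,\frac{1-2\epsilon}{2L}]$ for $\epsilon=0.05$ and $L=1$, yet the sequence does not converge. Hence $\mu$ cannot in general be replaced by $1$.
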